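# Exact Feasibility in Robust Model Predictive Control: Polynomial for Two States, PSPACE-Hard for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust Model Predictive Control (RMPC) for linear systems with additive disturbances typically either restricts the feedback policy or optimizes over a scenario tree that grows exponentially with the horizon $N$. This paper determines the state dimension at which exact solutions become intractable. For separate polytopic state and input constraints and at most two states, the finite-horizon feasible set is computable in polynomial time. For three states, deciding feasibility is PSPACE-hard, and so is deciding whether a robust control invariant set exists. This holds for time-invariant, stable, controllable, single-input systems whose constraint and disturbance sets are symmetric polytopes with $O(N)$ vertices. Under the Exponential Time Hypothesis, no algorithm is subexponential in $N$. Unless $\mathrm{PSPACE}=\Sigma_2^p$, feasible three-state systems do not all have safe controllers of polynomial size, whatever the offline effort. For time-varying systems with a worst-case cost, hardness begins at two states. The lower bounds concern exact or exponentially accurate solutions.

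## I. Introduction

The basic task of RMPC is to keep the states and inputs of a linear system within their constraints for every admissible disturbance sequence. Minimax MPC solves this task without conservatism, but its scenario tree grows exponentially with the horizon [2]. Most other approaches gain tractability by restricting the feedback policy.

Deadbeat RMPC (DRMPC), proposed by Schildbach [1], is an attempt to have both. It assigns an input sequence to each vertex of the disturbance set, interpolates by barycentric coordinates, and superimposes the responses. The exponent in its complexity can be of the order of the state dimension $n$, rather than the horizon. It is argued in [1] that these policies are as general as feasibility requires, and that $n\le4$ in typical applications.

This raises a question that goes beyond any particular policy class. *For a small, fixed number of states, can robust feasibility be solved exactly, with an effort polynomial in the horizon?* It is shown here that the answer changes between $n=2$ and $n=3$, unless $\mathrm P=\mathrm{PSPACE}$.

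### Literature Review

A first group of methods is exact. It includes scenario trees [2], the backward set recursion [3], and parametric dynamic programming [4]. A recent account is given in [5], and arbitrarily precise approximations of invariant sets are studied in [6].

A second group restricts the policy, for example to affine disturbance feedback [7] or to sums of vertex responses [8], [1]. An approach for large systems that avoids robust invariant sets is presented in [9]. For *scalar* systems with input bounds, convex state costs and linear input costs, affine policies are optimal [10]. For piecewise affine costs, they are then found by one linear program.

A third group of results concerns complexity. Adjustable robust linear programming [11] and zonotope containment [12] are hard when the dimension is part of the input, which says nothing about small systems. In fixed dimension, stochastic inventory control is #P-hard [13], but its objective is an expectation. Löfberg [14] has shown that global stability of a given MPC loop is undecidable with three states, six inputs and mixed constraints. That result concerns the analysis of a prescribed controller. The question here is whether any safe controller exists.

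### Contributions

The main result is Theorem 10. Finite-horizon feasibility and the existence of a robust control invariant set are PSPACE-hard for time-invariant systems with three states and one input. To the author's knowledge, no hardness result in fixed dimension has been published for either problem. Corollary 11 derives conditional lower bounds on the running time and on the size of safe controllers.

For finite horizons, the dimension three is sharp (Theorem 4). This positive part is an elementary analysis of the recursion in [3]. For time-varying systems with a worst-case cost, two states already suffice for hardness (Theorem 6). Hence the tractability established in [10] does not extend by even one dimension, unless $\mathrm P=\mathrm{PSPACE}$.

The reduction uses several known ideas: quantified subset sum [15], games against nature [16], the replacement of averages by bets [17], and the linearization of a product with a binary factor [18]. Two steps are new. The first realizes the game with three states and one saturated input. The second removes the time dependence *without adding a state*, by storing the time in the direction of the state vector.

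## II. Background and Terminology

### A. Basic Terminology and Notation

The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The Euclidean norm is $\|\cdot\|$, and $(z)_+=\max\{z,0\}$. The support function of a set $\mathbb S$ is $h_{\mathbb S}(c)=\max_{x\in\mathbb S}c^{\mathrm T}x$.

Deciding whether a quantified 3-CNF formula is true is PSPACE-complete [19], and PSPACE is closed under complement. The **Exponential Time Hypothesis (ETH)** implies that 3-SAT cannot be solved in time $2^{o(\ell)}$, where $\ell$ is the number of variables plus clauses [20]. The second level of the polynomial hierarchy is denoted by $\Sigma_2^p$.

### B. Control System

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+d_k,\qquad d_k\in\mathbb D_k,\tag{1}$$
with the constraints $x_k\in\mathbb X_k\subset\mathbb R^n$ and $u_k\in\mathbb U_k\subset\mathbb R^m$. For time-invariant systems, the index on the data is dropped.

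**Assumption 1 (problem data).** (a) All data are rational and encoded in binary, except that the horizon $N$ is encoded in unary. (b) All sets are polytopes, given by their vertices.

For fixed $n$ and $m$, vertex and inequality descriptions can be converted into each other in polynomial time.

**Definition 2 (robust feasibility).** (a) A **policy** selects $u_k$ as an arbitrary function of $x_0,d_0,\dots,d_{k-1}$. (b) It is **safe** for $N$ steps if $x_0,\dots,x_N$ and $u_0,\dots,u_{N-1}$ satisfy the constraints for all disturbances. (c) The **feasible set** $\mathcal X_N$ consists of all $x_0$ that admit such a policy.

For a time-invariant system, a set $\mathbb S\subseteq\mathbb X$ is **robust control invariant (RCI)** if each $x\in\mathbb S$ admits some $u\in\mathbb U$ with $Ax+Bu+d\in\mathbb S$ for all $d\in\mathbb D$. The states that admit a policy which is safe for all time form the maximal RCI set.

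### C. Vertex Representations

The following fact underlies Minimax MPC [2].

**Lemma 3 (vertex policies).** Let each $\mathbb D_k$ be the convex hull of a finite set $\mathbb V_k$. A policy defined for disturbances in the sets $\mathbb V_k$ extends to all disturbances, such that every trajectory is a convex combination of the original trajectories.

***Proof:*** Write each $d_j$ as a convex combination of $\mathbb V_j$. Regard the weights as the laws of independent random points, and apply the expected input. This policy is causal. By linearity, its trajectory is the expected trajectory. $\square$

A policy is called **barycentric** if, on vertex sequences, $u_k$ is a sum of functions of one disturbance each. The predictions of DRMPC are of this type.

## III. Systems with Two States

### A. Feasibility

**Theorem 4 (two states).** Under Assumption 1 and for $n\le2$, the set $\mathcal X_N$ can be computed in polynomial time. It is described by $O(q)$ inequalities, where $q$ is the total number of vertices of the constraint sets over the horizon.

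***Proof:*** It suffices to treat $n=2$. By [3], $\mathcal X_N=\mathbb S_0$, where $\mathbb S_N=\mathbb X_N$ and
$$\mathbb S_k=\{x\in\mathbb X_k: A_kx\in\mathbb P_k\oplus\mathbb W_k\},\qquad \mathbb P_k=\mathbb S_{k+1}\ominus\mathbb D_k,\quad \mathbb W_k=-B_k\mathbb U_k .$$
The recursion stops if a set is empty. Inequalities with a zero normal are checked and discarded. The set $\mathbb P_k$ has the same normals $c$ as $\mathbb S_{k+1}$, with offsets reduced by $h_{\mathbb D_k}(c)$.

The normals of $\mathbb P_k$ and $\mathbb W_k$ together divide the plane into sectors. All angles are less than $\pi$, because the sets are bounded. Both support functions are linear on each sector, since every normal cone is generated by listed normals. Hence $\mathbb P_k\oplus\mathbb W_k$ is described by
$$c^{\mathrm T}x\le h_{\mathbb P_k}(c)+h_{\mathbb W_k}(c),$$
where $c$ ranges over the two lists. Each step therefore adds only the normals of $\mathbb W_k$ and $\mathbb X_k$, which gives the bound $O(q)$.

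It remains to bound the lengths of the numbers. Every normal is a product of at most $N$ matrices $A_k^{\mathrm T}$ with a normal computed from the data. The normals thus have polynomial length and do not depend on the offsets.

By linear programming duality, $h_{\mathbb P_k}(c)$ is a combination of at most two offsets of $\mathbb P_k$, with coefficients determined by the normals. Thus every new offset is an affine function of at most two old ones. Its coefficients belong to a list of polynomial total length that is fixed in advance. Let $\Delta$ be the product of the denominators in this list, including those of the initial offsets. After $j$ steps, all denominators divide $\Delta^{j+1}$. The logarithms of the magnitudes grow by at most a fixed polynomial per step. $\square$

A safe input at step $k$ is then any $u_k\in\mathbb U_k$ with $A_kx_k+B_ku_k\in\mathbb P_k$.

### B. A Betting Game

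An **instance** consists of integers $a_1,\dots,a_K,T$ and a label $\exists$ or $\forall$ for each index. Bits $b_1,\dots,b_K\in\{0,1\}$ are chosen in order, each by the player with the corresponding label. Put $s_i=\sum_{j\le i}a_jb_j$. The instance is **true** if the $\exists$-player can force $s_K=T$.

Deciding this is PSPACE-hard [15]. The reduction is recalled because its size matters. Given a quantified 3-CNF formula, append two $\exists$-bits for each clause $j$. Let $z_j\in\{-3,\dots,2\}$ be the number of true literals of the clause, plus its two bits, minus $3$. Define the integers by the identity
$$\sum_ia_ib_i-T=\sum_j10^jz_j .$$
This sum vanishes if and only if all $z_j$ vanish. So the instance is true exactly when the formula is. Moreover, $K$ is linear in the number of variables plus clauses, and
$$L:=1+\Bigl(|T|+\sum_i|a_i|\Bigr)^2=2^{O(K)} .\tag{2}$$
All asymptotic statements below refer to these instances.

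In the **betting game**, an adversary chooses *all* bits. Before $b_i$ is chosen, the controller places a stake $h_i\in[-H_i,H_i]$, where $H_i=1$ in $\forall$-rounds and $H_i=0$ in $\exists$-rounds. The controller receives
$$\Phi=(s_K-T)^2+\sum_{i=1}^K(1-2b_i)h_i .$$

**Lemma 5 (betting game).** (a) If the instance is false, the controller can ensure $\Phi\ge2^{-K}$. (b) If it is true, the adversary can ensure that $s_K=T$ and that $(1-2b_i)h_i\le0$ in every $\forall$-round, for arbitrary real stakes.

***Proof:*** (a) Let $f_K(s)=1$ for $s=T$, and $f_K(s)=0$ otherwise. Define $f_{i-1}(s)$ as the maximum of $f_i(s)$ and $f_i(s+a_i)$ in $\exists$-rounds, and as their average in $\forall$-rounds. If $f_0(0)=1$, the $\exists$-player could keep the value at $1$ and win. Hence $f_0(0)<1$. Being a multiple of $2^{-K}$, it is at most $1-2^{-K}$.

In $\forall$-rounds, select
$$h_i=\tfrac12\bigl(f_i(s_{i-1})-f_i(s_{i-1}+a_i)\bigr).$$
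Then $(1-2b_i)h_i\ge f_i(s_i)-f_{i-1}(s_{i-1})$ in every round. Since $s_K-T$ is an integer,
$$\Phi\ge(s_K-T)^2+f_K(s_K)-f_0(0)\ge1-f_0(0)\ge2^{-K}.$$

(b) In $\forall$-rounds, select $b_i=1$ if and only if $h_i\ge0$. In $\exists$-rounds, follow the winning strategy. $\square$

### C. Worst-Case Cost

The square in $\Phi$ can be accumulated by piecewise affine operations. For $|h_i|\le1$ and $r_i=h_i+2Lb_i$,
$$r_i-a_i^2b_i-2(r_i-a_is_i-L)_+=s_i^2-s_{i-1}^2+(1-2b_i)h_i .\tag{3}$$
To see this, note that $|a_is_i|\le L-1$. For $b_i=0$, the positive part vanishes and both sides equal $h_i$. For $b_i=1$, it equals $h_i+L-a_is_i$, and both sides equal $2a_is_i-a_i^2-h_i$.

**Theorem 6 (two states with a cost).** Consider time-varying systems with two states, one bounded input, a scalar disturbance and no state constraints. For a sum of convex piecewise affine state costs, computing the minimax value over all policies is PSPACE-hard.

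***Proof:*** Take the state $(s_i,r_i)$, starting at the origin, with
$$s_i=s_{i-1}+a_ib_i,\qquad r_i=h_i+2Lb_i,\qquad |h_i|\le H_i,\quad b_i\in[0,1].$$
The cost
$$2Ts_K-T^2+\sum_{i=1}^K\Bigl[2(r_i-a_is_i-L)_+-r_i+a_i(s_i-s_{i-1})\Bigr]$$
is a sum of convex functions of single states. By (3), it equals $-\Phi$ for binary disturbances. By Lemmas 3 and 5, the minimax value is at least $0$ for true instances and at most $-2^{-K}$ for false ones. $\square$

## IV. Systems with Three States

### A. A Time-Varying System

The cost is now stored in a third state, and the positive part in (3) is produced by input saturation. Let $W=4K$, and let $P\ge0$ be a number of idle steps, which are needed in Section IV-B. The state $\xi=(y,s,r)$ starts at $\xi_{-P}=0$. For $t=-P,\dots,W-1$, it follows
$$\xi_{t+1}=\xi_t+\begin{bmatrix}p_t\\0\\1\end{bmatrix}v_t+e_t,\qquad v_t=2^{t+1}L\,(u_t-\sigma_t),\quad |u_t|\le1,\tag{4}$$
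where $p_t=\sin(t\pi/2)$. Observe that $\sigma_t=1$ enforces $v_t\le0$. Round $i$ of the game occupies four steps, as listed in Table I.

**Table I: Data of system (4)**

| step $t$ | $p_t$ | $\sigma_t$ | $e_t$ | constraint on $\xi_{t+1}$ |
|---|---|---|---|---|
| $t<0$ | $\sin(t\pi/2)$ | $1$ | $0$ | $r=0$ if $t=-1$ |
| $4i-4$ | $0$ | $0$ | $b_i(-a_i^2,a_i,2L)$ | $-H_i\le r\le2L+H_i$ |
| $4i-3$ | $1$ | $1$ | $0$ | $r\le a_is+L$ |
| $4i-2$ | $0$ | $1$ | $0$ | none |
| $4i-1$ | $-1$ | $0$ | $0$ | $r=0$ |

In addition, $\xi_W$ must satisfy the terminal constraint
$$y+r\ge2Ts-T^2+2^{-K}.\tag{5}$$

Write each constraint as $g(\xi)\le0$, with equalities split into two inequalities. The coefficient of $y$ in $g$ is $0$ or $-1$. The absolute values of all coefficients, including the constant, sum to at most $4L$. Every trajectory satisfies
$$\|\xi_t\|_\infty\le Y:=2^{W+3}L,$$
regardless of $P$. Put $\eta=2^{-K}/(8K)$.

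**Lemma 7 (realization of the game).** (a) If the instance is false, some policy satisfies all constraints for all bit sequences, with $v_t=0$ for $t<0$. (b) If it is true, then under every policy some bit sequence leads to $g(\xi)>\eta$ for some constraint.

***Proof:*** Let $\omega=y+r$. An input $v_t$ changes $\omega$ by $(1+p_t)v_t$. Constraint (5) reads
$$\omega-s^2+(s-T)^2\ge2^{-K}.$$

(a) In the four steps of round $i$, apply
$$v=h_i,\qquad v=-(r-a_is-L)_+,\qquad v=0,\qquad v=-r,$$
with the stakes of Lemma 5(a). These inputs have magnitude at most $2L$ and the required signs, so they are admissible. They satisfy the constraints of Table I. The change of $\omega$ over the round is the left-hand side of (3). Hence (5) becomes $\Phi\ge2^{-K}$, which holds.

(b) Suppose that a policy ensures $g(\xi)\le\eta$ throughout. The idle inputs are non-positive, so $\omega\le0$ and $s=0$ at $t=0$.

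Round $i$ starts with $|r|\le\eta$. Define $h_i=r+v_{4i-4}$, which is fixed before $b_i$ is revealed. The first constraint of the round holds up to $\eta$ for both values of $b_i$. Thus $|h_i|\le\eta$ in $\exists$-rounds.

The third input of the round cannot increase $\omega$, and the fourth does not change it. The change over the round is therefore at most
$$h_i+\eta+(2L-a_i^2)b_i+2v_{4i-3}.$$
For $b_i=0$, use $v_{4i-3}\le0$. For $b_i=1$, the second constraint gives $v_{4i-3}\le a_is_i-L-h_i+\eta$. In both cases, the change is at most
$$s_i^2-s_{i-1}^2+(1-2b_i)h_i+3\eta .$$
Against the adversary of Lemma 5(b), the final state has $s=T$ and $\omega-s^2\le4K\eta$. Thus (5) is violated by at least $2^{-K}-4K\eta>\eta$, a contradiction. $\square$

The policy of part (a) is called the **reference policy**.

**Theorem 8 (three states, time-varying).** Deciding whether $0\in\mathcal X_N$ is PSPACE-hard for $n=3$, $m=1$ and $A_k=I$. This holds even if every $\mathbb D_k$ has at most two vertices and every $\mathbb X_k$ is described by a bounded number of inequalities.

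***Proof:*** Take $P=0$, $N=4K$, the input $v_t$, and $b_i\in[0,1]$. Intersect the constraints with $[-Y,Y]^3$, and apply Lemmas 3 and 7. $\square$

### B. A Time-Invariant System

System (4) is now placed, at a very small scale, near a point that moves around a circle. Each step has its own direction. The state constraints and disturbances of that step become facets and vertices facing in this direction. A disturbance that belongs to the wrong step pushes the state less far outward, which makes it harmless.

*Parameters.* For an absolute integer constant $C$, let
$$\mu=2^{-CK},\qquad\varepsilon=\mu^3,\qquad P=W+10CK,\qquad N=P+W,$$
and put
$$\kappa=16Y/\eta,\qquad\Gamma=8\kappa L,\qquad\tau=Y(2W\mu+\varepsilon)+\varepsilon .$$
By (2), the numbers $L,Y,\kappa,\Gamma$ and $1/\eta$ are $2^{O(K)}$ and do not depend on $C$. Hence $C$ can be fixed such that, for all instances, $\mu\le1/10$ and
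$$4L\tau\le\eta/4,\qquad 2(N+1)\mu\le1,\tag{6a}$$
$$(3\Gamma+2^{W+5}L)\,\varepsilon<\mu^2,\qquad 3\cdot2^W(1+\kappa)\,\varepsilon\le1 .\tag{6b}$$

*Dynamics.* Let $Q$ be the rotation about the third axis by $\varphi=\pi/2+\psi$, where $\tan(\psi/2)=\mu$. This matrix is rational. Define
$$A=\tfrac12Q,\qquad B=L\begin{bmatrix}\varepsilon^2\\0\\\varepsilon\end{bmatrix},\qquad\mathbb U=[-1,1],\qquad c_t=Q^t\begin{bmatrix}1\\0\\0\end{bmatrix}.$$
Since $\psi\le2\mu$, (6a) gives $(N+1)\psi\le\pi/2$. Moreover, $|c_t^{\mathrm T}c_{t+l}|$ equals $|\cos l\psi|$ for even $l$ and $|\sin l\psi|$ for odd $l$. Therefore
$$|c_t^{\mathrm T}c_{t+l}|\le\cos\psi\le1-\mu^2\qquad\text{for }0<|l|\le N .\tag{7}$$

The **local coordinates** $\tilde\xi=(y,s,r)$ of a state $x$ at step $t$ are defined by
$$x=2c_t+A^tJ\tilde\xi,\qquad J=\operatorname{diag}(-\varepsilon^2,\varepsilon,\varepsilon).\tag{8}$$

*Disturbance set.* For $t=-P,\dots,W-1$, the **designated disturbances** of step $t$ are
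$$d=c_{t+1}-\sigma_tB+A^{t+1}Je_t,\tag{9}$$
for the one or two values of $e_t$ in Table I. They lie within distance $4L\varepsilon$ of $c_{t+1}$. Let $\mathbb V$ consist of all designated disturbances, their negatives, the origin, and $\pm(0,0,1)$. Put $\mathbb D=\operatorname{conv}(\mathbb V)$.

*State constraints.* Replace each constraint $g\le0$ on $\xi_t$, where $0\le t\le W$, by
$$\kappa\bigl(g(\tilde\xi)-\eta/4\bigr)\le y+2Y .\tag{10}$$
After division by $1$ or $1+\kappa$, this reads $y\ge\ell_0+\ell_1s+\ell_2r$, with $|\ell_0|+|\ell_1|+|\ell_2|\le\Gamma$. Multiplying by $2^{-t}\varepsilon^2$ and using (8) gives the equivalent inequality
$$\nu^{\mathrm T}x\le\beta,\qquad\nu=Q^t(1,\varepsilon\ell_1,\varepsilon\ell_2)^{\mathrm T},\qquad\beta=2-2^{-t}\varepsilon^2\ell_0 .\tag{11}$$
Here $\|\nu-c_t\|\le\varepsilon\Gamma$ and $1\le\beta\le3$. Let $\mathbb X$ be the set of all $x\in[-3,3]^3$ with $|\nu^{\mathrm T}x|\le\beta$ for every pair $(\nu,\beta)$ of every step.

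**Lemma 9 (tracking).** Suppose that $\|x\|\le8$ at a step $t_0$ with $-P\le t_0\le W-P$. From then on, let the inputs lie in $\mathbb U$, and let each step receive one of its designated disturbances. Let $\xi_t$ solve (4) with the same inputs and bits, from $\xi_{t_0}=0$. Then, for $t_0\le t\le W$ and every constraint function $g$,
$$\|\tilde\xi_t-\xi_t\|_\infty\le\tau,\qquad|g(\tilde\xi_t)-g(\xi_t)|\le\eta/4 .$$

***Proof:*** Since $2Ac_t=c_{t+1}$, equations (8) and (9) yield
$$\tilde\xi_{t+1}=\tilde\xi_t+\begin{bmatrix}-\cos\bigl((t+1)\varphi\bigr)\\-\varepsilon\sin\bigl((t+1)\varphi\bigr)\\1\end{bmatrix}v_t+e_t .$$
The input vector differs from that in (4) by at most $2|t+1|\mu+\varepsilon$ in each component. As $|v_t|\le2^{t+2}L$, the accumulated difference is at most $Y(2W\mu+\varepsilon)$. The initial difference is at most
$$10\cdot2^{t_0}\varepsilon^{-2}\le10\mu^4\le\varepsilon .$$
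This proves the first bound. The second follows from (6a). $\square$

### C. Main Result

**Theorem 10 (three states, time-invariant).** From an instance with $K$ rounds, one can compute in polynomial time a horizon $N=O(K)$, a tolerance $\epsilon_0=2^{-O(K)}$, and a time-invariant system with $n=3$ and $m=1$. The matrix $A$ is Schur stable and $(A,B)$ is controllable. The sets $\mathbb X,\mathbb U,\mathbb D$ are symmetric polytopes with $O(N)$ vertices and with the origin in their interiors. Moreover:

(a) If the instance is false, there is an RCI set that contains the origin.

(b) If it is true, there is no initial state from which a policy with inputs in $\mathbb U$ keeps $x_0,\dots,x_N$ in $(1+\epsilon_0)\mathbb X$ for all disturbances.

Hence, for such systems, it is PSPACE-hard to decide whether $0\in\mathcal X_N$, and whether a non-empty RCI set exists.

***Proof:*** Take the system of Section IV-B and $\epsilon_0=\varepsilon^3$. Its data have polynomial length. The set $\mathbb X$ has $O(K)$ facets and hence, in dimension three, $O(K)$ vertices. The eigenvalues $\frac12$ and $\frac12e^{\pm\mathrm i\varphi}$ of $A$ are distinct, and $B$ has a non-zero component along each eigenvector, so $(A,B)$ is controllable. The set $\mathbb V$ contains three nearly orthonormal vectors and their negatives, so the origin is interior to $\mathbb D$. It is interior to $\mathbb X$ because $\beta\ge1$.

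(a) By Lemma 3, it suffices to find a policy that is safe for all time, from $x_0=0$, for disturbances in $\mathbb V$. Put $d_k=0$ for $k<0$. The input $u_k$ is determined by the window $d_{k-W},\dots,d_{k-1}$:

- If the window consists of designated disturbances of the steps $t-W,\dots,t-1$ for some $t<W$, apply the input $u_t$ of the reference policy.
- If it is the negative of such a window, apply the negative of that input.
- Otherwise, apply $0$.

By (7) and (6b), a designated disturbance or its negative identifies its step and its sign. The window contains all bits on which the reference input depends. Hence the policy is well defined, odd and time-invariant. The state is
$$x_k=\sum_{l\ge0}A^l\,(Bu_{k-1-l}+d_{k-1-l}).\tag{12}$$
Since $\|B\|\le2L\varepsilon$, it satisfies $\|x_k\|\le2(1+6L\varepsilon)\le3$.

Fix a time $k$ and an inequality (11) of step $t$. By oddness, it suffices to show that $\nu^{\mathrm T}x_k\le\beta$ for every disturbance sequence. After prepending zero disturbances, it may be assumed that $k\ge N$. For $l=0,\dots,t+P-1$, associate $d_{k-1-l}$ with the step $j=t-1-l$.

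Suppose that $d=d_{k-1-l}$ is not designated for step $j$. Replace it by a disturbance $d^\star$ that is. By (7),
$$c_{j+1}^{\mathrm T}d^\star\ge1-4L\varepsilon,\qquad c_{j+1}^{\mathrm T}d\le1-\mu^2+4L\varepsilon .$$
Also, $\|Q^{-l}\nu-c_{j+1}\|\le\varepsilon\Gamma$ and $\|d^\star-d\|\le3$. Through the disturbance term in (12), the replacement therefore increases $\nu^{\mathrm T}x_k$ by at least
$$2^{-l}\bigl(\mu^2-8L\varepsilon-3\Gamma\varepsilon\bigr).$$
It alters at most the next $W$ inputs, each by at most $2$. Their combined effect on $\nu^{\mathrm T}x_k$ is bounded by
$$\sum_{i=1}^W2^{i-l}\cdot2\|\nu\|\|B\|\le2^{-l}\,2^{W+4}L\varepsilon .$$
By (6b), the net effect is an increase.

After repeated replacements, it thus suffices to consider sequences whose last $t+P$ disturbances are designated for the steps $-P,\dots,t-1$. From step $W-P$ on, the inputs are then those of the reference policy. Apply Lemma 9 with $t_0=W-P$. Lemma 7(a) gives $g(\xi_t)\le0$, so $g(\tilde\xi_t)\le\eta/4$. The right-hand side of (10) is at least $Y-\tau\ge0$. Hence (10) holds, which is $\nu^{\mathrm T}x_k\le\beta$.

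(b) Suppose that such an initial state and policy exist. Then $\|x_0\|\le8$. Identify time $k$ with step $t=k-P$, and apply only designated disturbances. The resulting inputs define a policy for (4), and Lemma 9 applies with $t_0=-P$.

Each inequality (11) is violated by at most $3\varepsilon^3$. By (6b), the corresponding inequality (10) is violated by at most $3\cdot2^W(1+\kappa)\varepsilon\le1$. Therefore
$$\kappa\bigl(g(\tilde\xi_t)-\eta/4\bigr)\le3Y+\tau+1\le4Y .$$
It follows that $g(\tilde\xi_t)\le\eta/2$, and hence $g(\xi_t)\le\eta$, for all constraints and all bit sequences. This contradicts Lemma 7(b). $\square$

### D. Consequences for RMPC

A **controller of size $z$** is a Boolean circuit of size $z$ that reads the indices of the past disturbance vertices and returns the next input as a rational number. No limit is placed on the effort spent to find it.

**Corollary 11 (limits of exact RMPC).** For the systems of Theorem 8, and also for those of Theorem 10:

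(a) Under ETH, no algorithm decides whether $0\in\mathcal X_N$ in time $2^{o(N)}$ times a polynomial in the length of the data.

(b) Unless $\mathrm{PSPACE}=\Sigma_2^p$, there is no polynomial bound, in the length of the data, on the size of the smallest controller that is safe for $N$ steps from the origin whenever $0\in\mathcal X_N$.

***Proof:*** (a) Apply the reductions to a 3-SAT formula. The horizon is linear in the number of variables plus clauses.

(b) Given such a bound, feasibility is equivalent to the existence of a small circuit that is safe for all vertex sequences, by Lemma 3. Each single sequence can be checked in polynomial time. A PSPACE-hard problem would thus belong to $\Sigma_2^p$. $\square$

For the systems of Theorem 8, the scenario tree has $2^{O(N)}$ nodes. So under ETH, Minimax MPC is optimal for them up to the constant in the exponent. Part (b) covers barycentric policies, piecewise affine laws and ReLU networks with rational data of polynomial length. It shows that offline pre-computation does not remove the obstacle.

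**Remark 12 (scope).** (a) The tolerance in Theorem 10 is exponentially small. Algorithms that are polynomial in the inverse tolerance are not excluded. (b) The polytopes in Theorem 10 grow linearly with $N$, whereas those in Theorem 8 have a bounded number of vertices. No claim is made about one fixed system. (c) Theorem 4 covers neither infinite horizons nor constraints that couple states and inputs.

## V. Numerical Example

A small case shows, without complexity assumptions, what barycentric policies can miss. Consider system (4) with $P=0$, three $\exists$-rounds, $a_1=a_2=a_3=2$ and $T=3$. Then $N=12$ and $L=82$.

The instance is false, because all subset sums are even. The reference policy is therefore safe. Its terminal values are shown in Table II.

**Table II: Terminal values under the reference policy**

| $b_1+b_2+b_3$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| achieved $y+r$ | $0$ | $4$ | $16$ | $36$ |
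| required by (5) | $-8.875$ | $3.125$ | $15.125$ | $27.125$ |

Now suppose that a barycentric policy is safe. Its inputs are affine in the bits. Put $\rho_i=-v_{4i-3}\ge0$. All stakes must vanish, so the terminal state satisfies
$$y+r\le\sum_{i=1}^3\bigl[(2L-4)b_i-2\rho_i\bigr].$$
If $b_i$ is the only non-zero bit, Table I requires $\rho_i\ge L-4$. The average of an affine function over the cube equals its average over any two opposite vertices. So the average of $\rho_i$ is at least $(L-4)/2$, and that of $y+r$ is at most $6$. Constraint (5) requires an average of at least $9.125$. Hence no barycentric policy is safe.

## VI. Conclusion

For linear systems with additive disturbances and separate polytopic constraints, exact finite-horizon robust feasibility is polynomial with two states and PSPACE-hard with three. The hardness persists for stable, time-invariant, single-input systems with symmetric sets, and it extends to the existence of an RCI set.

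The threshold lies within the range of dimensions for which DRMPC was proposed. Under standard complexity assumptions, no policy class of polynomial size is free of conservatism on all of these systems. Two questions are left open: whether hardness holds for one fixed three-state system, and whether the existence of an RCI set is decidable in dimensions two and three.
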